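# Budget minimization on circle bipartite graphs: a strongly subexponential algorithm for small prices

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the bipartite graph ordering problem, items are bought and sold subject to precedence constraints, and the capital needed is to be minimized. With unit prices on circle bipartite graphs, this is the NP-complete direct energy barrier problem of RNA folding. We ask how the running time on these graphs depends on the size of the prices.

For circle bipartite graphs with $n$ vertices and positive integer prices of total $W$, we find an optimal ordering in time $2^{O((nW)^{1/3}\log^2 n)}$. For unit prices this is $2^{O(n^{2/3}\log^2 n)}$. The bound is strongly subexponential, that is, $2^{O(n^\gamma)}$ for some $\gamma<1$, whenever the prices are at most $n^\beta$ for a fixed $\beta<1$. For each fixed $\beta\ge1$ we prove that a strongly subexponential algorithm exists if and only if 3-SAT has one. This equivalence holds even for trees.

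## 1 Motivation and Introduction

**Ordering with a Budget.** Rafiey, Kinne, Maňuch and Rafiey [17] study the following problem. The input is a bipartite graph $H=(B,S,E)$ with vertex set $V=B\cup S$ of size $n\ge 2$. Each vertex $v$ has a price $p(v)$, which for us is a positive integer. Vertices of $B$ are *bought* and have cost $c(v)=p(v)$. Vertices of $S$ are *sold* and have cost $c(v)=-p(v)$. We extend $p$ and $c$ additively to sets and sequences, and put $W=p(V)$.

A sequence of distinct vertices is *valid* if, for each edge with both ends in the sequence, the bought end comes first. Its *peak* is the largest cost of a prefix, the empty prefix included. An *ordering* is a valid sequence of all vertices. The *bipartite graph ordering problem* asks for an ordering of least peak. This peak is the *budget* $bg(H)$.

**Applications.** The graph $H$ is a *circle bipartite graph* if its vertices can be drawn as chords of a circle, with distinct endpoints, so that two are adjacent exactly when they cross. These graphs describe the refolding of an RNA strand from one pseudoknot-free structure into another. Bought chords are base pairs to be broken, sold chords are base pairs to be formed, and crossings are conflicts. With unit prices, $bg(H)$ is the *direct energy barrier*: each base pair contributes one unit of energy, and no temporary pairs are allowed [14, 19].

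**Our Problem – The Size of the Prices.** Except on trees, the algorithms of [17] treat arbitrary prices in the same way as unit prices. In particular, the exact algorithm takes time $O^*(2^n)$ in both cases. We ask whether this uniformity hides a difference. On folding instances, can small prices lower the power of $n$ in the exponent, and how large may the prices be before the gain disappears?

**Previous Work.** The problem is NP-complete on circle bipartite graphs with unit prices [14], and Thachuk et al. [19] gave an exact exponential algorithm for that case. For general graphs, [17] gives time $O^*(2^n)$, or time $O^*(4^n)$ in polynomial space. For unit prices, Bulteau, Marchand and Ponty [4] obtain time $n^{O(\rho)}$, where $\rho$ measures the range of energies. Boury et al. [3] obtain polynomial time when a measure of the branching of the two structures is fixed. Both parameters can be linear in $n$. In scheduling, the objective is called maximum cumulative cost. It can be minimized in polynomial time for series-parallel orders [1, 16] and convex bipartite orders [7].

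Recent papers [12, 20] report that the Exponential Time Hypothesis has been refuted, and pursue running times $2^{o(n)}$, including for vertex-ordering problems. We neither use that development nor assume the hypothesis. Our aim is the stronger bound $2^{O(n^\gamma)}$ with $\gamma<1$. To our knowledge, no such bound was known for the direct energy barrier.

### 1.1 Our Results

**Small Prices.** Our main result is the following algorithm.

**Theorem 1.1.** *Let $H$ be a circle bipartite graph with $n$ vertices and positive integer prices of total $W$. An optimal ordering can be found deterministically*

*(a) in time $2^{O((nW)^{1/3}\log^2 n)}$, and*

*(b) in time $2^{O((nW)^{1/3}\log^3 n)}$ and polynomial space.*

In particular, the direct energy barrier can be computed in time $2^{O(n^{2/3}\log^2 n)}$.

**Large Prices.** Let $\gamma(\beta)$ be the infimum of all $\gamma>0$ such that the problem can be solved in time $2^{O(n^\gamma)}$ on circle bipartite graphs with positive integer prices at most $n^\beta$. Let $\gamma_{\rm SAT}\le1$ be the infimum of all $\gamma>0$ such that 3-SAT with $m$ clauses can be solved in time $2^{O(m^\gamma)}$. We know of no proof that $\gamma_{\rm SAT}<1$.

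**Theorem 1.2.** *For $0\le\beta<1$,*
$$\frac{1+\beta}{2}\,\gamma_{\rm SAT}\ \le\ \gamma(\beta)\ \le\ \frac{2+\beta}{3}\ <\ 1 .$$
*For $\beta\ge1$ we have $\gamma(\beta)=\gamma_{\rm SAT}$, and this equality also holds when the input is restricted to trees.*

So unless 3-SAT is strongly subexponential, the gain disappears exactly at $\beta=1$.

**Method.** Circle bipartite graphs can be dense, and the budget ties together even vertices that are far apart. We show that nevertheless some optimal ordering can be assembled one chord at a time, with the chords placed so far always occupying few intervals, both on the circle and in time. Sections 2 and 3 arrange an optimal ordering into nested connected blocks. Section 4 draws these blocks without crossings in a planar graph of size $O(n\log n)$. Section 5 uses separators of that graph to prove Theorem 1.1, and Section 6 proves Theorem 1.2.

Several ingredients are borrowed. The exchange rule is Johnson's [10]. Merging jobs into blocks goes back to [1, 16], and related normal forms appear in [2, 7, 9]. The connection between circle bipartite graphs and planar maps is due to de Fraysseix [5]. The plan of choosing an optimal solution that has small separators jointly with a fixed structure follows Klein and Marx [11].

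## 2 Some Simple Exchange Arguments

Suppose we replace a consecutive part of a valid sequence by a valid rearrangement of that part with no larger peak. Then the whole sequence stays valid and its peak does not increase. We use this fact freely.

For a nonempty sequence $Z$, let $u(Z)$ be its peak and let $d(Z)=u(Z)-c(Z)$. Both are non-negative. Cutting $Z$ at its peak shows that $u(Z)+d(Z)\le p(Z)$. The *key* of $Z$ is $(0,u(Z))$ if $u(Z)\le d(Z)$, and $(1,-d(Z))$ otherwise. Keys are compared lexicographically.

**Lemma 2.1** (Johnson [10]). *If the key of $Z$ is at most the key of $Y$, then $u(ZY)\le u(YZ)$.*

**Proof:** We have $u(YZ)=u(Y)+u(Z)-\min\{u(Z),d(Y)\}$. So we must show that
$$\min\{u(Z),d(Y)\}\le\min\{u(Y),d(Z)\}.$$
If both keys begin with $0$, then $u(Z)$ is at most both terms on the right. If both begin with $1$, then $d(Y)$ is. Otherwise $u(Z)\le d(Z)$ and $d(Y)<u(Y)$. ⋄

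**Lemma 2.2.** *Every nonempty valid sequence $X$ has a rearrangement $Z_1\cdots Z_r$ in which each part $Z_i$ induces a connected subgraph of $H$, and the parts form at most $2\sqrt{p(X)}$ consecutive groups with the following property. Every permutation of the parts within their groups gives a valid sequence of peak at most $u(X)$.*

**Proof:** Consider all valid rearrangements of $X$ with peak at most $u(X)$, each together with a division into consecutive connected parts. Division into single vertices is always possible. Call such a pair *minimal* if it has the fewest parts.

In a minimal pair no edge joins two consecutive parts, since they could be merged. By Lemma 2.1, exchanging two consecutive parts therefore gives another minimal pair whenever the key of the second is at most the key of the first. Sort the parts by key using these exchanges, and group together the parts with equal keys. Every permutation within groups is obtained by further such exchanges.

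A part with key $(0,j)$ or $(1,-j)$ has price at least $\max\{1,2j\}\ge j+1$. If $g_i$ distinct keys begin with $i$, it follows that $p(X)\ge(g_0^2+g_1^2)/2$. Hence $g_0+g_1\le2\sqrt{p(X)}$. ⋄

## 3 Definitions and Concepts

Let $L=\lceil\log_2 n\rceil$.

**Definition 3.1** (blocks). Fix an optimal ordering, and call it the *block* of depth $0$. Let $Z$ be a block of depth $j<L$. If $Z$ has one vertex, its only *child* is a copy of $Z$. Otherwise cut $Z$ into two halves, whose lengths differ by at most one, and apply Lemma 2.2 to each. The resulting parts are the children of $Z$, and they keep their groups. Children of blocks of depth $j$ are the blocks of depth $j+1$.

The blocks of each depth partition $V$, and those of depth $L$ are single vertices. Every block of positive depth is connected in $H$. The children of $Z$ form at most $2\sqrt{2p(Z)}\le3\sqrt{p(Z)}$ groups.

**Definition 3.2** (normal orderings). A single vertex is its own *arrangement*. An arrangement of a larger block is obtained by permuting its children within their groups and replacing each child by one of its arrangements. An arrangement of the block of depth $0$ is a *normal ordering*.

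By Lemma 2.2 and induction, every arrangement of $Z$ is valid and has peak at most $u(Z)$. So every normal ordering is optimal. Each block occupies consecutive positions in every normal ordering.

**Definition 3.3** (sweeps). A *sweep* is any listing $v_1,\dots,v_n$ of $V$, valid or not. Its *stages* are the sets $\{v_1,\dots,v_i\}$. A set $A$ *splits* a block if the block has vertices both in $A$ and outside $A$.

**Lemma 3.4.** *For every sweep there is a normal ordering in which the positions of each stage $A$ form at most*
$$1+8\sum_{Z\text{ split by }A}\sqrt{p(Z)}$$
*intervals.*

**Proof:** Within every group, sort the children by their first appearance in the sweep. Then, for every stage $A$, the children that meet $A$ come first in their group.

We count the consecutive pairs of the ordering that have exactly one vertex in $A$. Let $Z$ be the deepest block containing such a pair. It is split, and the two vertices lie in consecutive children $Y,Y'$ of $Z$. There are three cases.

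- $Y$ and $Y'$ are in different groups. This happens at most $3\sqrt{p(Z)}$ times for $Z$.
- They are in one group and neither is split. Then $Y$ meets $A$ and $Y'$ does not. This happens at most once per group, so at most $3\sqrt{p(Z)}$ times for $Z$.
- One of them is split. We charge the pair to that child. Each split block is charged at most twice in this way.

Adding these counts gives the bound. ⋄

It remains to find a sweep whose stages split few blocks and have short descriptions.

## 4 A Planar Model for Circle Bipartite Graphs

From now on $H$ is given by its chords. Their $2n$ endpoints divide the circle into $2n$ *segments*. View the circle as the equator of a sphere. Draw the bought chords in the northern hemisphere and the sold chords in the southern one. Chords of the same kind do not cross, so the chords and segments form a cubic plane multigraph $M$. Each face is bounded by a cycle and lies in one hemisphere.

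A set that is connected in $H$ may be scattered over $M$. The next lemma reconnects all blocks at once, at small cost.

**Lemma 4.1.** *There is a connected plane multigraph $G$, with $O(n\log n)$ vertices and maximum degree at most $5$, that contains a subdivision of $M$ and has a spanning tree $F$ with the following property. For each block $Z$, some subtree $F_Z$ of $F$ contains all endpoints of the chords of $Z$. The subtrees of different blocks of the same depth are vertex-disjoint.*

**Proof:** Fix one normal ordering, and let $\tau(v)$ be the position of $v$ in it. For a block $Z$, let $I_Z$ be the closed real interval from its first position to its last. The intervals of one depth are disjoint, and the interval of a child lies in that of its parent.

Extend $\tau$ continuously to the sphere as follows. It is constant on each chord and linear along each segment. Identify each closed face with a disc, and let $\tau$ be linear on every radius. Its value at the centre is $0$ for a northern face and $n+1$ for a southern face.

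*Step 1: detours.* Let $1\le t\le n$. Let $P$ be a path on the boundary of a northern face, with $\tau=t$ at its two distinct ends and $\tau>t$ between them. The ends need not be vertices. Slide each point of $P$ along its radius until $\tau=t$. We obtain a simple curve with the same ends, whose interior lies in the open face. We call it the *detour* of $P$. Detours in southern faces are defined in the same way, with $\tau<t$ between the ends.

Distinct detours have disjoint interiors. This is clear if their faces or their values of $t$ differ. Otherwise their paths have disjoint interiors, so they use different radii.

A point of $M$ is an end of at most two detours. Indeed, $P$ must start along the equator, since $\tau$ is constant on chords. The starting direction then determines both the face and $P$.

*Step 2: drawing one block.* Let $Z$ have positive depth, and write $I_Z=[a,b]$. Call a chord $v$ *standing* if $v\in B$ and $\tau(v)>b$, or if $v\in S$ and $\tau(v)<a$. In folding terms, these are the base pairs present throughout the processing of $Z$. Since the ordering is valid, a standing chord crosses neither a chord of $Z$ nor another standing chord.

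The endpoints of the chords of $Z$ divide the circle into *gaps*. As $H[Z]$ is connected, all of $Z$ lies on one side of any standing chord. Hence each standing chord has both endpoints in one gap, and spans an interval of that gap. These intervals are nested or disjoint. Replace each maximal one by its chord. The equator becomes a cycle $C$ of $M$ that visits the endpoints of $Z$ in their original cyclic order.

Consider a maximal piece of $C$ on which $\tau>b$. We claim that it follows the boundary of one northern face. A vertex inside the piece is an endpoint of a chord $v$ with $\tau(v)>b$.

- If $v$ is sold, then $C$ uses both segments at that vertex, and they border the same northern face.
- If $v$ is bought, then it is standing and $C$ runs along it. The chord and the segments before and after it on $C$ border the same northern face, on the side of $v$ away from the interval it spans.

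This proves the claim. Symmetrically, each maximal piece with $\tau<a$ follows the boundary of one southern face.

Replace all these pieces by their detours. We get a simple closed curve that meets $M$ exactly in $C\cap\tau^{-1}(I_Z)$. Together with the chords of $Z$, it forms a connected plane graph
$$D_Z\subseteq\tau^{-1}(I_Z).$$
The edges of $D_Z$ are the chords of $Z$ and one *link* for each gap. The graphs $D_Z$ of one depth are pairwise disjoint.

Fix one face centre $o$, the same for all blocks. It lies on no $D_Z$. Call the face of $D_Z$ that contains $o$ the *outer face*. Let $R_Z$ be obtained from $D_Z$ by deleting the links on the boundary of the outer face.

*Step 3: $R_Z$ is connected.* Contract the chords in $D_Z$. The links form an Euler tour of the resulting plane multigraph, so every edge cut has positive even size. Suppose a cut $(Z_1,Z_2)$ has size two. Then the endpoints of $Z_1$ are consecutive among the endpoints of $Z$. No chord of $Z_1$ crosses a chord of $Z_2$, contrary to the connectivity of $H[Z]$.

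So every cut has at least four edges. An inclusion-minimal cut is a cycle of the dual graph, and therefore has at most two edges on any one face. Thus the deleted links contain no cut.

*Step 4: a segment meets $R_Z$ for at most three blocks of each depth.* Let $e$ be a segment. At most two blocks of the given depth contain a chord that ends at an end of $e$. Suppose $e$ meets $R_Z$ and $R_{Z'}$ for two other blocks.

The values of $\tau$ at the ends of $e$ lie outside $I_Z$. So $e$ meets $R_Z$ at an interior point, and $e$ is an edge of the cycle $C$ built for $Z$. The set $e\cap D_Z=e\cap\tau^{-1}(I_Z)$ is then a point or a subinterval of $e$, inside a single link. This link belongs to $R_Z$, so it does not border the outer face. The two remaining parts of $e$ lie in faces that the link does border. Hence $e$ avoids the outer face of $D_Z$.

Now $D_{Z'}$ is connected, is disjoint from $D_Z$, and meets $e$. So it avoids the outer face of $D_Z$. By symmetry, $D_Z$ avoids the outer face of $D_{Z'}$. But follow a curve from $o$ until it first meets $D_Z\cup D_{Z'}$. The meeting point belongs to one of these graphs and lies in the outer face of the other, a contradiction.

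*Step 5: the graph and the tree.* Let $G$ be the union of $M$ and all the $R_Z$. Its vertices are the chord endpoints and the ends of the detours used. By Step 1 it is plane and connected, with maximum degree at most $5$. Each $R_Z$ has at most two detour ends inside a given segment, where $\tau=a$ and where $\tau=b$. By Step 4, $G$ has at most $2n+12nL$ vertices.

Let $G_Z$ be the subgraph induced by the vertices with $\tau\in I_Z$. All endpoints of $Z$ lie in one component of $G_Z$. For positive depth this follows from Step 3, and at depth $0$ we have $G_Z=G$.

Start with an empty forest and treat the depths $L,L-1,\dots,0$ in turn. For each block $Z$, extend the edges already chosen in $G_Z$ to a maximal forest of $G_Z$. Let $F_Z$ be the component that contains the endpoints of $Z$. The graphs $G_Z$ of the current depth are disjoint and contain all edges chosen earlier, so no cycle is created. The final forest is the required tree $F$. ⋄

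## 5 An Exact Algorithm for Small Prices

We say that a segment *leaves* a set $A\subseteq V$ if exactly one of its ends belongs to a chord of $A$.

**Theorem 5.1.** *Let $H$ be a circle bipartite graph with $W\le n^2$. There are an optimal ordering and a sweep such that each stage is left by at most $\mu$ segments and occupies at most $\mu$ intervals of positions. Here $\mu=\lceil C_0(nW)^{1/3}\log n\rceil$ for an absolute constant $C_0$.*

**Proof:** Take $G$ and $F$ from Lemma 4.1, and let $N$ be the number of vertices of $G$. Put
$$q=(n^2/W)^{1/3},\qquad s=N/q^2 .$$
Since $n\le W\le n^2$, we have $1\le q\le n^{1/3}$ and $s\ge1$.

*Clusters.* In the manner of Frederickson [6], partition $F$ into subtrees, called *clusters*, each having at most $s$ vertices and at most five edges of $F$ leaving it. Single vertices qualify. Choose the number $k$ of clusters as small as possible.

Suppose $k\ge2$. Contracting the clusters in $F$ gives a tree, in which at least $k/2$ nodes have degree at most two. The union of such a cluster with a neighbour is left by at most five edges of $F$. By minimality, it has more than $s$ vertices. Choose one such union for each of these nodes. A cluster lies in at most six of the unions, so $ks/2\le6N$. Thus $k\le12q^2$, which also holds if $k=1$.

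Contracting the clusters in $G$ gives a planar graph. The vertices of a planar graph of order $k$ can be listed so that, in each prefix, only $O(\sqrt k)$ vertices have a neighbour outside the prefix. To see this, list a Lipton–Tarjan separator [13] first, and then the two sides recursively. List the clusters in this way.

*The sweep.* Mark one endpoint of each chord. Sort the chords by the cluster of the marked endpoint, and within a cluster by the position $\tau$ used in Lemma 4.1.

Consider a stage $A=\{v_1,\dots,v_i\}$. Let $Q$ be the cluster containing the mark of $v_i$, and let $U$ be the union of the earlier clusters. Call an edge of $G$ a *frontier edge* if it leaves $U$ or leaves $Q$. Every frontier edge leaves one of $O(q)$ clusters. So there are $O(qs)$ frontier edges, and only $O(q)$ of them belong to $F$.

*Segments.* At most $4s$ segments touch a chord marked in $Q$. Any other segment that leaves $A$ joins a chord marked in $U$ to a chord marked outside $U$. Then the segment or one of these two chords contains a frontier edge. Each frontier edge accounts for at most four segments. So $A$ is left by $O(qs)=O((n/q)\log n)$ segments.

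*Positions.* Let $Z$ be split by $A$. If $F_Z$ has no frontier edge, then it lies inside $U$, inside $Q$, or outside both. As $Z$ is split, it must lie inside $Q$, and then $\tau(v_i)\in I_Z$. This holds for at most one block of each depth. The subtrees of one depth are disjoint, so $A$ splits $O(q)$ blocks of each depth.

The prices of the blocks of one depth sum to $W$. By the Cauchy–Schwarz inequality,
$$\sum_{Z\text{ split by }A}\sqrt{p(Z)}=O\big(\sqrt{qW}\log n\big).$$
Apply Lemma 3.4 to this sweep. Since $n/q=\sqrt{qW}=(nW)^{1/3}$, both bounds follow. ⋄

The sweep depends on an optimal ordering, so the algorithm cannot construct it in advance. Instead it searches for the sweep and the ordering together.

**Definition 5.2.** Fix an integer $K$ with $0\le K\le W$. A *placement* of $A\subseteq V$ consists of an injection $t:A\to\{1,\dots,n\}$ and an integer $\lambda_j\in[-W,K]$ for each index $j$ of the form $t(v)-1$ or $t(v)$. We require that

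- $\lambda_{t(v)}=\lambda_{t(v)-1}+c(v)$ for all $v\in A$, and $\lambda_0=0$ if $\lambda_0$ is defined;
- $t(x)<t(y)$ for all adjacent $x\in A\cap B$ and $y\in A\cap S$.

The *signature* of a placement records

1. the set $A$;
2. each maximal interval $\{i,\dots,j\}$ of $t(A)$, with $\lambda_{i-1}$ and $\lambda_j$;
3. for each $v\notin A$ that has a neighbour in $A$, the last position of such a neighbour if $v$ is sold, and the first if $v$ is bought.

A signature is *narrow* if at most $\mu$ segments leave $A$ and item 2 has at most $\mu$ intervals.

Placements of $V$ correspond exactly to orderings of peak at most $K$. An *extension* of a placement adds one vertex $v$ at a free position $j$, with values $\lambda_{j-1}$ and $\lambda_j$, so that the result is again a placement. If either value was already defined, it appears in item 2. The precedence constraints on $v$ appear in item 3. Hence the signature alone determines the possible extensions and the signatures they produce.

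**Algorithm 1** BudgetCircle$(H,K)$

> **Input:** the chords of $H$, prices with $W\le n^2$, and a budget $K$.
> **Output:** whether $bg(H)\le K$.
>
> 1. Let $\mathcal T_0$ contain the signature of the empty placement.
> 2. For $i=1,\dots,n$, let $\mathcal T_i$ be the set of narrow signatures obtained by one extension from a member of $\mathcal T_{i-1}$.
> 3. Return True if and only if $\mathcal T_n\ne\emptyset$.

**Lemma 5.3.** *If $W\le n^2$, every narrow signature has a code of $O(\mu\log n)$ bits, from which it can be recovered in polynomial time.*

**Proof:** The set $A$ is determined by the segments that leave it and one more bit. Item 2 consists of $O(\mu)$ integers of absolute value at most $n^2$.

Item 3 is empty if $A$ is $\emptyset$ or $V$. Otherwise cut the circle at the segments that leave $A$. Each of the at most $\mu$ pieces contains only endpoints of $A$ or only endpoints of $V\setminus A$. A chord of $A$ with both endpoints in one piece crosses no chord outside $A$. Chords of $A$ that join the same two pieces cross the same chords outside $A$.

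Bought chords do not cross each other. So the pairs of pieces joined by chords of $A\cap B$ form an outerplanar graph, and there are at most $2\mu$ such pairs. For each pair, record the last position of a chord of $A\cap B$ joining it. Do the same for $A\cap S$ with first positions. These $O(\mu)$ numbers determine item 3. ⋄

**Proof of Theorem 1.1:** If $W>n^2$, then $(nW)^{1/3}>n$, and the $O^*(2^n)$ and $O^*(4^n)$ algorithms of [17] suffice. So let $W\le n^2$. If the chords are not given, a standard circle graph recognition algorithm finds them in polynomial time.

By induction, every member of $\mathcal T_i$ is the signature of a placement. So the answer True is always correct. Conversely, suppose $bg(H)\le K$. Take the ordering of Theorem 5.1 with its prefix costs, and restrict it to the successive stages of the sweep. This is a chain of extensions with narrow signatures, so the algorithm returns True.

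By Lemma 5.3 there are $2^{O(\mu\log n)}$ narrow signatures, and each has polynomially many extensions. We try every $K\le W$ and trace back a successful chain for the least feasible $K$. This proves (a).

For (b), form a directed graph on the codes, with an arc for each extension. Arcs can be tested in polynomial time, and we seek a path of length $n$ from the empty signature. As in Savitch's theorem, try every possible middle node and recurse on both halves. The recursion has depth $O(\log n)$. It uses polynomial space and time $2^{O(\mu\log^2n)}$. ⋄

## 6 Large Prices

Related layout problems are known to be strongly NP-hard on weighted trees [9, 15]. For Theorem 1.2 we need a reduction in which both the number of vertices and the prices are linear in the size of the formula.

A *job system* is an oriented tree whose nodes, the *jobs*, each have an integer *increment* $\delta_j$ and an integer *cap* $\kappa_j$. A *schedule* is an order of the jobs that respects the arcs. The *balance* before a job is the sum of the earlier increments. A schedule is *good* if the balance before every job is at most its cap.

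**Lemma 6.1.** *Given a job system, let $R=\sum_j|\delta_j|+\max_j|\kappa_j|$ and $K=2R+1$. There is a tree $H$, with two vertices per job and prices in $[R+1,3R+1]$, such that $bg(H)\le K$ if and only if a good schedule exists.*

**Proof:** For each job $j$, take a bought vertex $x_j$ of price $K-\kappa_j$ and a sold vertex $y_j$ of price $K-\kappa_j-\delta_j$. Join $x_j$ to $y_j$, and join $x_i$ to $y_j$ for each arc $i\to j$. The result is a tree.

Call $j$ *open* in a prefix that contains $x_j$ but not $y_j$. A prefix with two or more open jobs costs at least $2K-2R>K$. So in an ordering of peak at most $K$, each $x_j$ is followed at once by $y_j$. Orderings of this form correspond to schedules. The cost just after $x_j$ is the balance before $j$ plus $K-\kappa_j$. Hence the peak is at most $K$ exactly when the schedule is good. ⋄

**Lemma 6.2.** *From a 3-CNF formula with $m$ clauses, one can construct in polynomial time a number $K$ and a tree $H$ with $n=O(m)$ vertices and prices in $[m,n]$, such that $bg(H)\le K$ if and only if the formula is satisfiable.*

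**Proof:** We may assume that each clause has exactly three literals, with repetition allowed, and that every variable occurs.

*Legs.* Make a list of *legs*, each *light* (weight $1$) or *heavy* (weight $2$). For each variable in turn, append

- two light legs, or only one for the first variable;
- one heavy leg;
- a *pair* of heavy legs for each occurrence of the variable.

In a pair, the first leg is called *early* if the occurrence is positive, and the second is called early if it is negative. Let $w_\ell$ be the weight of leg $\ell$, and let $T_\ell$ be the total weight up to and including $\ell$. Note that $T_\ell$ is odd whenever $\ell$ is heavy. Let $T$ be the weight of all legs and $T'$ the weight of the unpaired legs. Both are odd.

*Jobs.* Take a chain $e_0\to e_1\to\dots\to e_{m+1}$. The increment of $e_0$ is $T+4$, that of $e_{m+1}$ is $-2T-2$, and the others are $0$.

For each leg $\ell$, take a job $f_\ell$ of increment $2w_\ell$ and a job $g_\ell$ of increment $-w_\ell$. Add the arcs $f_\ell\to g_\ell$ and $f_\ell\to e_{j(\ell)}$. For an unpaired leg, $j(\ell)=1$. In a pair belonging to clause $j$, the early leg has $j(\ell)=j$ and the other has $j(\ell)=j+1$.

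The caps are
$$\kappa(g_\ell)=\lfloor T_\ell/2\rfloor+3,$$
$$\kappa(e_j)=T+4+\frac{3T'+1}{2}+18(j-1)+6(m-j)+14\qquad(1\le j\le m).$$
Every other job has as its cap the sum of the absolute values of all increments, which is never exceeded.

*A good schedule gives a satisfying assignment.* At any moment, leg $\ell$ contributes $0$, $2w_\ell$ or $w_\ell$ to the balance. Between $e_0$ and $e_{m+1}$ the balance is therefore at least $T+4$, which exceeds every $\kappa(g_\ell)$. So $g_\ell$ comes before $e_0$ or after $e_{m+1}$. Call $\ell$ a *left* or a *right* leg accordingly.

Let $a_\ell$ and $b_\ell$ be the weights of the left and the right legs up to and including $\ell$ in the list. Suppose $\ell$ is heavy, and put $D=(T_\ell+1)/2$. We show that $a_\ell\le D$ and $b_\ell\le D$. Each bound is trivial if no leg is counted.

- Among the left legs counted by $a_\ell$, let $h$ be the one whose job $g_h$ is scheduled last. The balance before $g_h$ is at least $a_\ell+w_h$. Its cap is at most $D+w_h$, since $T_h\le T_\ell-2$ if $h$ is light. Hence $a_\ell\le D$.
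- Among the right legs counted by $b_\ell$, let $h$ be the one whose job $g_h$ is scheduled first. The whole chain and all the jobs $f$ precede it. The balance before $g_h$ is thus at least $(2-T)+T+b_\ell$. Its cap is at most $D+2$. Hence $b_\ell\le D$.

As $a_\ell+b_\ell=2D-1$, we get $a_\ell-b_\ell=\pm1$ at every heavy leg. Each paired leg follows a heavy leg, so the paired legs of a variable are alternately left and right. Make the variable true if the first legs of its pairs are left. A literal is then true exactly when its early leg is left.

The last leg of the list is heavy, and each pair has one leg on each side. So the unpaired right legs have weight $(T'\pm1)/2$.

Consider the balance before $e_j$, where $1\le j\le m$. A left leg contributes $w_\ell$. A right leg contributes $2w_\ell$ if $j(\ell)\le j$, and at least $0$ otherwise. This gives the following lower bounds.

| Source | Contribution |
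|---|---|
| the chain | $T+4$ |
| the unpaired legs | $(3T'\pm1)/2$ |
| each pair of an earlier clause | $6$ |
| each pair of a later clause | $2$ |
| each pair of clause $j$ | $2$ if its literal is true, $6$ otherwise |

If all three literals of clause $j$ were false, the balance would be at least $\kappa(e_j)+3$. So every clause is satisfied.

*A satisfying assignment gives a good schedule.* Choose sides for the legs in list order, keeping $|a_\ell-b_\ell|\le1$. The light legs of a variable can bring the difference to either of $\pm1$, and each heavy leg then reverses its sign. We can therefore make the first legs of the pairs left exactly for the true variables.

First schedule $f_\ell,g_\ell$ for the left legs, in list order. Then schedule the chain, inserting each remaining $f_\ell$ between $e_{j(\ell)-1}$ and $e_{j(\ell)}$. Finish with the remaining jobs $g_\ell$ in reverse list order.

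The balance before $g_\ell$ is $a_\ell+w_\ell$ for a left leg and $b_\ell+2$ for a right leg. Both are at most $\kappa(g_\ell)$. Before $e_j$ the bounds in the table are attained, and the pairs of clause $j$ contribute at most $14$. So the schedule is good.

*Size.* There are $O(m)$ jobs, and the number $R$ of Lemma 6.1 satisfies $m\le R=O(m)$. Prolong the chain by $2R$ jobs with increment $0$ and the cap that is never exceeded. This changes neither $R$ nor the answer. Lemma 6.1 now gives a tree with $n=O(m)$ vertices, and $n\ge4R\ge3R+1$. ⋄

**Proof of Theorem 1.2:** Every tree is a circle bipartite graph, since a leaf can be added as a short chord around one endpoint of its neighbour. For $\beta\ge1$, Lemma 6.2 therefore gives $\gamma(\beta)\ge\gamma_{\rm SAT}$, even on trees.

For the reverse inequality, fix $\beta$. The chords, the prices and a budget $K\le W$ take $O(n\log n)$ bits. A random-access machine can check a proposed ordering in time $n\log^{O(1)}n$, as follows. The peak is found by prefix sums. For validity, view the bought chord with endpoints $i<j$ as the point $(i,j)$. The bought chords that cross a given sold chord are the points in two rectangles, and a range tree returns their last position in polylogarithmic time.

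Every language accepted by a nondeterministic random-access machine in time $n\log^{O(1)}n$ reduces, in polynomial time, to 3-SAT instances with $n\log^{O(1)}n$ clauses [8, 18]. An optimal ordering is found with polynomially many such tests, by varying $K$ and then fixing positions one at a time. Thus $\gamma(\beta)\le\gamma_{\rm SAT}$.

Now let $\beta<1$. The upper bound is Theorem 1.1 with $W\le n^{1+\beta}$. For the lower bound, take the tree of Lemma 6.2. Its total price is at least $m^2$ and is $O(m^2)$. Let $P=\lfloor m^{2\beta/(1+\beta)}\rfloor$. Replace each chord $v$ by $\lceil p(v)/P\rceil$ parallel copies, with positive integer prices at most $P$ that sum to $p(v)$.

The budget does not change. Indeed, in any ordering we may gather the copies of a bought chord at the last of them, and the copies of a sold chord at the first. This keeps the ordering valid and does not increase its peak.

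The new graph has $n'=O(m^{2/(1+\beta)})$ vertices. Also $n'\ge m^2/P\ge m^{2/(1+\beta)}$, so all prices are at most $(n')^\beta$. Hence $\gamma_{\rm SAT}\le\frac{2}{1+\beta}\,\gamma(\beta)$. ⋄

## 7 Future Work and Open Problems

We have not determined $\gamma(\beta)$ for $\beta<1$. For unit prices our bounds are $\gamma_{\rm SAT}/2\le\gamma(0)\le2/3$. Can the direct energy barrier be computed in time $2^{n^{1/2+o(1)}}$? Our algorithm lists every segment that leaves a stage, and a shorter description of the stages would lower the exponent.

The proof also depends on the simple energy model. Section 2 needs the energy to be a sum over base pairs, and Section 4 needs both structures to be free of pseudoknots. It would be useful to know whether a strongly subexponential algorithm exists with stacking and loop energies.
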